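# Load Sharing and Existence of Solutions of Multi-Rigid-Body Problems with Redundant Frictional Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the instantaneous dynamics of rigid bodies with finitely many frictional contacts and a positive definite inertia matrix. Pang and Trinkle proved that the problem with all contacts rolling is solvable if a certain inequality holds for every self-equilibrated force in the friction cone. We show that, when the nonpenetration constraints are feasible, the inequality is needed only for forces whose normal components follow one freely chosen rule for sharing the load among the contacts. The solution obtained follows the same rule. In particular, it suffices to test sets of contacts with linearly independent normal wrenches, and some solution then loads only such a set. We deduce necessary and sufficient conditions for solvability under all loads and all tangential data whose wrenches lie in a given compact symmetric convex set, both with and without sliding contacts. Finally, we show that the least-squares friction model of Pang and Trinkle need not attain its infimum.

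**Key Words.** Rigid-body contact, Coulomb friction, redundant constraints, complementarity, Hoffman constant.

## 1 Introduction

A part held in a hand or a fixture usually touches its surroundings at more points than are needed to constrain it. The contacts can then press against one another without accelerating anything, and the rigid-body equations do not determine how they divide the load. This redundancy is an obstacle to proving that the equations have a solution under Coulomb's law, because the friction forces depend on the undetermined normal forces.

The basic existence result is due to Pang and Trinkle [11, Theorems 5 and 6]. It concerns the problem in which all contacts are initially rolling, and it imposes an inequality, recalled in (6) below, on every self-equilibrated force in the friction cone. Klarbring and Pang [7] and Pang and Stewart [10] developed related theories for semicoercive problems and for general friction laws. Acary, Cadoux, Lemaréchal, and Malick [1] proved existence for the same equations, as they arise in time stepping, under a dual cone condition that implies (6). To our knowledge, (6) remains the weakest published condition of its kind for the all-rolling problem. It is nevertheless severe for grasps. If all contacts can be squeezed at once, it confines the velocity-dependent terms to a subspace, however small the friction coefficients are.

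For problems with sliding contacts, Trinkle, Pang, Sudarsky, and Lo [13] proved existence and uniqueness under small friction and a full rank assumption. Blumentals, Brogliato, and Bertails-Descoubes [2] obtained explicit friction bounds for sliding contacts by perturbing the frictionless problem. Brogliato, Kövecses, and Acary [3] allow redundant constraints and study when all contacts can remain stuck.

Our aim is to weaken the hypothesis of the Pang–Trinkle theorem and to strengthen its conclusion. The idea is to decide in advance how the contacts will share the normal load, and to seek only solutions that respect this decision. Self-equilibrated forces that do not respect it can then be ignored. The main result is Theorem 1. Theorems 2 and 3 identify two settings in which it gives the exact condition for solvability, and Theorem 4 extends the first of these to sliding contacts. We also answer the question about the least-squares model left open in [11, Section 6].

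## 2 The Contact Model

We use the model of [11] in condensed notation. The system has $m$ degrees of freedom and $k$ contacts. The force at contact $i$ has a normal component $c_{in}\in R$ and a tangential component $c_{it}\in R^2$. The relative acceleration there has components $a_{in}$ and $a_{it}$. We write $c=(c_n,c_t)$ and $a=(a_n,a_t)$ for the stacked vectors.

Let $N$ be the $m\times k$ matrix whose columns $N_i$ are the normal wrenches, and let $T_i$ be the $m\times 2$ matrix of tangential wrenches at contact $i$. Put $T=[T_1\ \cdots\ T_k]$ and $H=[N\ T]$. No rank assumption is made. The generalized acceleration $x\in R^m$ satisfies

$$Mx=Hc+f,\qquad a=H^\top x+\beta, \tag{1}$$

where $M$ is symmetric positive definite. We call $f$ the *load* and $\beta=(\beta_n,\beta_t)$ the *drift*. In the notation of [11], $x=(\ddot q,-\ddot\theta)$ and $M=\mathrm{diag}(M_{\rm obj},M_{\rm man})$. Up to the ordering of components, $H$ is the matrix (34) and $\beta$ is the vector (44) of that paper. Prescribed accelerations of joints or obstacles also contribute to $\beta$.

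The normal components obey

$$a_n\ge0,\qquad c_n\ge0,\qquad a_n^\top c_n=0. \tag{2}$$

Friction at contact $i$ is described by a compact convex set $D_i\subset R^2$ with the origin in its interior. The contacts are partitioned into a rolling set $\mathcal R$ and a sliding set $\mathcal S$, and

$$c_{it}=c_{in}d_i\quad\text{for some } d_i\in\operatorname{argmin}\{d^\top a_{it}:d\in D_i\},\qquad i\in\mathcal R, \tag{3}$$

$$c_{it}=c_{in}\bar d_i,\qquad i\in\mathcal S, \tag{4}$$

where $\bar d_i\in D_i$ is given. *Coulomb's law* is the case in which $D_i$ is the disk of radius $\mu_i>0$ about the origin and $\bar d_i=-\mu_iv_i/\|v_i\|$, with $v_i\ne0$ the sliding velocity. Squares in place of disks give the friction pyramid law.

The contact problem is to find $(x,a,c)$ satisfying (1)–(4). It is the *all-rolling problem* if $\mathcal S=\emptyset$. Eliminating $x$ turns (1) into

$$a=Ac+b,\qquad A\equiv H^\top M^{-1}H,\qquad b\equiv\beta+H^\top M^{-1}f. \tag{5}$$

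### The condition of Pang and Trinkle

Define the friction cone and the set of feasible accelerations by

$$\mathcal F\equiv\{c: c_{in}\ge0,\ c_{it}\in c_{in}D_i\text{ for all }i\},\qquad P\equiv\{x: a_n(x)\ge0\},$$

where $a(x)\equiv H^\top x+\beta$. Clearly $P\neq\emptyset$ is necessary for solvability. For disks and squares, the all-rolling problem is shown in [11] to be solvable if

$$\beta^\top c\ge0\quad\text{for all }c\in\mathcal F\cap\ker H. \tag{6}$$

Taking $c_t=0$ and applying Farkas' lemma shows that (6) implies $P\ne\emptyset$.

Suppose that all contacts can be squeezed at once, meaning that $Np=0$ and $\beta_n^\top p=0$ for some $p>0$. Then $(p,0)$ is interior to $\mathcal F$. Applying (6) to $(p,0)\pm\varepsilon c$ with $c\in\ker H$, we see that (6) holds if and only if $\beta$ lies in the range of $H^\top$. This is the restriction mentioned in the introduction.

## 3 A Load-Sharing Formulation

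Throughout this section we assume $P\ne\emptyset$. Let $Z\equiv\{Np:p\ge0\}$. For $z\in Z$, consider the solution sets of a dual pair of linear programs:

$$X(z)\equiv\operatorname{argmin}\{z^\top x:x\in P\},\qquad \Lambda(z)\equiv\operatorname{argmin}\{\beta_n^\top p:p\ge0,\ Np=z\}.$$

Both programs are feasible, so both sets are nonempty. By complementary slackness, for $x\in P$ and $p\ge0$,

$$p^\top a_n(x)=0\iff x\in X(Np)\ \text{ and }\ p\in\Lambda(Np). \tag{7}$$

Let $I(z)$ be the set of contacts $i$ with $a_{in}(x)=0$ for all $x\in X(z)$. By (7),

$$\Lambda(z)=\{p\ge0:Np=z,\ \operatorname{supp}p\subseteq I(z)\}.$$

We call the elements of $\Lambda(0)$ *preloads*. A preload has zero resultant and is complementary to $a_n(x)$ for every $x\in P$. The zero vector is always a preload.

### Sharing rules

A *sharing rule* is a continuous map $\sigma:Z\to R^k_+$, with $\sigma(sz)=s\sigma(z)$ for all $s\ge0$, such that

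(a) $\operatorname{supp}\sigma(z)\subseteq I(z)$ for all $z\in Z$;

(b) for $z\ne0$, the segment joining $z$ to $N\sigma(z)$ does not contain the origin.

The rule is *exact* if $N\sigma(z)=z$ for all $z$. Thus the exact rules are the continuous, positively homogeneous selections of $\Lambda$.

By compactness and homogeneity, for every sharing rule there is a $\delta>0$ such that

$$\|(1-\theta)z+\theta N\sigma(z)\|\ge\delta\|z\|\quad\text{for all }z\in Z,\ \theta\in[0,1]. \tag{8}$$

Taking $\theta=1$ shows that $\sigma(Z)$ is a closed cone that meets $\ker N$ only at the origin. This cone is usually not convex.

Call a set $I$ of contacts *basic* if the wrenches $N_i$, $i\in I$, are linearly independent and some $x\in P$ has $a_{in}(x)=0$ for all $i\in I$. The following lemma is a form of the basis decomposition theorem of parametric linear programming [14]. We include a proof.

**Lemma 1** *For every positive vector $w\in R^k$ there is an exact sharing rule $\sigma_w$ such that, for each $z\in Z$, the vector $\sigma_w(z)$ has basic support and minimizes $w^\top p$ over $\Lambda(z)$. The cone $\sigma_w(Z)$ is a union of faces of $R^k_+$.*

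**Proof.** Put $L(p)\equiv(\beta_n^\top p,\,w^\top p,\,p_1,\dots,p_k)$, and let $\sigma_w(z)$ minimize $L$ lexicographically over $\{p\ge0:Np=z\}$. The minimizer exists because $w^\top p$ has a nonempty compact set of minimizers on $\Lambda(z)$. It is unique because $L$ is injective.

Let $p=\sigma_w(z)$ and $I=\operatorname{supp}p$. If $Nh=0$ and $h_i\ge0$ for $i\notin I$, then $p+\varepsilon h$ is feasible for small $\varepsilon>0$, so $L(h)$ is lexicographically nonnegative. When $h$ is supported in $I$, this applies to both $h$ and $-h$, and gives $h=0$. Since also $I\subseteq I(z)$, the set $I$ is basic.

Now let $p'\ge0$ be supported in $I$. The same observation applies to $h=p''-p'$ for every $p''\ge0$ with $Np''=Np'$. Hence $p'=\sigma_w(Np')$. So $\sigma_w(Z)$ is a union of faces of $R^k_+$. The images of these faces under $N$ are finitely many closed cones that cover $Z$, and $\sigma_w$ is linear on each of them. Therefore $\sigma_w$ is continuous and positively homogeneous. Q.E.D.

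Another exact rule selects the element of least Euclidean norm in $\Lambda(z)$. Its continuity follows from the Lipschitz dependence of the solution set of a linear program on the right-hand side [8]. This is the distribution produced by equal, very stiff linear springs, which Olsen and Kamrin [9] use for frictionless contact. Our proofs do not need this second example.

### A regularized system

For $\varepsilon\in(0,1]$ and $\lambda\in[0,1]$, let $\mathrm{CP}(b,\varepsilon,\lambda)$ be the system consisting of $a=Ac+b$, the conditions (2), and

$$c_{it}=\lambda c_{in}d_i,\qquad
\begin{cases}
d_i\in\operatorname{argmin}\{d^\top(a_{it}+\varepsilon c_{it}):d\in D_i\}, & i\in\mathcal R,\\
d_i=\bar d_i, & i\in\mathcal S.
\end{cases} \tag{9}$$

In [11] all components are regularized, by passing to $A+\varepsilon I$. We leave the normal conditions unchanged, so that a sharing rule can be imposed on them.

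For a closed cone $C\subseteq R^k_+$, let $\mathcal J(C)$ be the set of $c\in\mathcal F$ with $c_n\in C$ such that, with $u=Ac$,

$$\begin{gathered}
u_n\ge0,\qquad u_n^\top c_n=0,\qquad c_{it}^\top u_{it}\le0\quad(i\in\mathcal R),\\
c_{it}\in\{\lambda c_{in}\bar d_i:0\le\lambda\le1\}\quad(i\in\mathcal S).
\end{gathered} \tag{10}$$

Write $c_{\mathcal St}=(c_{it})_{i\in\mathcal S}$. If $c\in\mathcal J(C)$ and $c_{\mathcal St}=0$, then (10) gives $c^\top Ac\le0$. For such $c$ we therefore have

$$Hc=0,\qquad Ac=0,\qquad b^\top c=\beta^\top c. \tag{11}$$

The next lemma bounds the solutions whose normal forces are near $C$. The sign argument that ends its proof is adapted from the proof of [11, Theorem 5].

**Lemma 2** *Let $C\subseteq R^k_+$ be a closed cone with $C\cap\ker N=\{0\}$, and suppose that $c_{\mathcal St}=0$ for all $c\in\mathcal J(C)$. There is a constant $K$, depending only on $M$, $H$, $C$, and the friction laws, with the following property. If $b^\top c'\ge0$ for all $c'\in\mathcal J(C)$, then every solution of $\mathrm{CP}(b,\varepsilon,\lambda)$ satisfies*

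$$\|c\|\le K\big(\|b\|+\operatorname{dist}(c_n,C)\big).$$

**Proof.** Suppose not. The system is positively homogeneous in $(a,b,c)$. Hence there are vectors $b^\nu$, nonnegative on $\mathcal J(C)$, and solutions $(a^\nu,c^\nu,d^\nu)$ of $\mathrm{CP}(b^\nu,\varepsilon_\nu,\lambda_\nu)$ such that

$$\|c^\nu\|=1,\qquad b^\nu\to0,\qquad \operatorname{dist}(c^\nu_n,C)\to0.$$

After passing to a subsequence, $c^\nu\to c^*$, $d^\nu\to d^*$, and $\lambda_\nu\to\lambda_*$. Then $\|c^*\|=1$, $c^*_n\in C$, $c^*_{it}=\lambda_*c^*_{in}d^*_i$, and $a^\nu\to Ac^*$.

Choose $r>0$ so that every $D_i$ contains the disk of radius $r$ about the origin. For $i\in\mathcal R$ put $s_i^\nu\equiv a^\nu_{it}+\varepsilon_\nu c^\nu_{it}$. By (9),

$$(d_i^\nu)^\top s^\nu_i\le-r\|s^\nu_i\|. \tag{12}$$

In particular $(c^\nu_{it})^\top a^\nu_{it}\le0$. Taking limits here and in (2), we find that $c^*\in\mathcal J(C)$. Thus $c^*_{\mathcal St}=0$ and $Ac^*=0$, so that for every $\nu$,

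$$(c^*)^\top a^\nu=(c^*)^\top b^\nu\ge0.$$

Now let $\nu$ be large. If $c^*_{in}>0$, then $c^\nu_{in}>0$ and so $a^\nu_{in}=0$. Hence $(c^*_n)^\top a^\nu_n=0$. For $i\in\mathcal R$, (12) gives

$$(d^*_i)^\top s^\nu_i\le\big(\|d^*_i-d^\nu_i\|-r\big)\|s^\nu_i\|\le0,$$

and therefore $(c^*_{it})^\top s^\nu_i\le0$. Combining these facts, we obtain

$$0\le(c^*)^\top a^\nu=\sum_{i\in\mathcal R}(c^*_{it})^\top a^\nu_{it}\le-\varepsilon_\nu\,(c^*_t)^\top c^\nu_t .$$

Dividing by $\varepsilon_\nu$ and letting $\nu\to\infty$ gives $c^*_t=0$. Then $Nc^*_n=Hc^*=0$ by (11). Since $c^*_n\in C$, we have $c_n^*=0$, which contradicts $\|c^*\|=1$. Q.E.D.

We shall use a standard consequence of the homotopy invariance of Brouwer's degree [5, Section 2.1]. If a continuous map of a Euclidean space into itself is joined to a translation by a continuous homotopy whose zeros form a bounded set, then the map has a zero.

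**Proposition 1** *Let $P\ne\emptyset$, and let $\sigma$ be a sharing rule such that*

$$c_{\mathcal St}=0\quad\text{and}\quad\beta^\top c\ge0\qquad\text{for all }c\in\mathcal J(\sigma(Z)). \tag{13}$$

*Then for every load $f$ and every preload $p^0$, the contact problem has a solution with*

$$c_n\in p^0+\sigma(Z),\qquad\|c\|\le K\big(\|b\|+\|p^0\|\big), \tag{14}$$

*where $K$ is the constant of Lemma 2 for $C=\sigma(Z)$.*

**Proof.** We parametrize the normal conditions as in Robinson's normal map [12]. For $y\in R^m$, let $x(y)$ minimize $\frac12x^\top Mx-y^\top x$ over $P$, and put $z(y)\equiv Mx(y)-y$. Both maps are continuous. The optimality conditions say that $z(y)=Np'$ for some $p'\ge0$ complementary to $a_n(x(y))$. Hence $z(y)\in Z$ and, by (7), $x(y)\in X(z(y))$. By property (a) of the rule, the vector

$$p(y)\equiv p^0+\sigma(z(y))$$

is also nonnegative and complementary to $a_n(x(y))$.

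Fix $\varepsilon\in(0,1]$. For $q=(q_1,\dots,q_k)\in R^{2k}$, define $\Phi_\lambda(y,q)\in R^{2k}$ by blocks. For $i\in\mathcal S$, its $i$-th block is $\lambda p_i(y)\bar d_i$. For $i\in\mathcal R$, it is the Euclidean projection of $q_i-a_{it}(x(y))-\varepsilon q_i$ onto $\lambda p_i(y)D_i$. The projection of a point onto $sD_i$ is jointly continuous in the point and in $s\ge0$. Thus

$$G_\lambda(y,q)\equiv\big(Mx(y)-f-N\sigma(z(y))-Tq,\ \ q-\Phi_\lambda(y,q)\big)$$

is continuous in $(\lambda,y,q)$.

Suppose $G_\lambda(y,q)=0$ and put $c=(p(y),q)$. Since $Np^0=0$, conditions (1) and (2) hold with $x=x(y)$. For $i\in\mathcal R$, the projection equation says that $q_i$ minimizes the linear function $q'\mapsto(a_{it}+\varepsilon q_i)^\top q'$ over $\lambda p_i(y)D_i$. This gives (9); when $\lambda p_i(y)=0$, any minimizer $d_i$ may be used. Hence $c$ solves $\mathrm{CP}(b,\varepsilon,\lambda)$.

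By (11), (13), and Lemma 2, this $c$ satisfies (14). Then (1) bounds $x(y)$, and (8) bounds $z(y)$, because $N\sigma(z(y))=Nc_n$. So $y=Mx(y)-z(y)$ is bounded too. The zeros of $G_\lambda$ are therefore bounded uniformly in $\lambda\in[0,1]$.

Next, for $\theta\in[0,1]$, put

$$\tilde G_\theta(y,q)\equiv\big(Mx(y)-f-(1-\theta)z(y)-\theta N\sigma(z(y))-\theta Tq,\ \ q\big).$$

Then $\tilde G_1=G_0$ and $\tilde G_0(y,q)=(y-f,q)$. At a zero of $\tilde G_\theta$ we have $q=0$ and

$$Mx(y)-f=N\big((1-\theta)p'+\theta\sigma(z(y))\big).$$

The vector to which $N$ is applied is nonnegative and complementary to $a_n(x(y))$. These are the optimality conditions that define $x(f)$, so $x(y)=x(f)$. By (8), $\delta\|z(y)\|\le\|Mx(f)-f\|$. Thus the zeros of this homotopy are also bounded.

It follows that $G_1$ has a zero. For each $\varepsilon\in(0,1]$, the system $\mathrm{CP}(b,\varepsilon,1)$ therefore has a solution satisfying (14). Let $\varepsilon\to0$ along a sequence for which $c$ and all the $d_i$ converge. The limit, with $x=M^{-1}(Hc+f)$, satisfies (1)–(4). It satisfies (14) because $\sigma(Z)$ is closed. Q.E.D.

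## 4 The All-Rolling Case

In this section $\mathcal S=\emptyset$. By (10) and (11),

$$\mathcal J(C)=\{c\in\mathcal F\cap\ker H:c_n\in C\}.$$

### Existence results

We can now state the main theorem.

**Theorem 1** *Let $P\ne\emptyset$, and let $\sigma$ be a sharing rule such that*

$$\beta^\top c\ge0\quad\text{for all }c\in\mathcal F\cap\ker H\text{ with }c_n\in\sigma(Z). \tag{15}$$

*Then for every load $f$ and every preload $p^0$, the all-rolling problem has a solution with*

$$c_n\in p^0+\sigma(Z),\qquad \|c\|\le K\big(\|b\|+\|p^0\|\big),$$

*where $K$ depends only on $M$, $H$, the sets $D_i$, and the cone $\sigma(Z)$. If $\sigma$ is exact, this solution satisfies $c_n=p^0+\sigma(Nc_n)$.*

**Proof.** Condition (15) is (13) for $\mathcal S=\emptyset$, so Proposition 1 applies. If $\sigma$ is exact and $c_n=p^0+\sigma(z)$, then $Nc_n=z$. Q.E.D.

Condition (6) implies $P\neq\emptyset$ and (15) for every rule, and rules exist by Lemma 1. Hence Theorem 1 contains Theorems 5 and 6 of [11]. Under their hypothesis, it shows in addition that the sharing rule and the preload can be prescribed at will. For existence alone, one rule satisfying (15) is enough. The next two corollaries give ways to choose it.

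**Corollary 1** *Suppose that $P\ne\emptyset$ and that $\beta^\top c\ge0$ for every $c\in\mathcal F\cap\ker H$ such that $\operatorname{supp}c_n$ is basic. Then for every load, the all-rolling problem has a solution whose loaded contacts form a basic set. This solution satisfies $\|c\|\le K\|b\|$, where $K$ depends only on $M$, $H$, and the sets $D_i$.*

**Proof.** Apply Theorem 1 with $p^0=0$ and a rule from Lemma 1. As $\beta$ varies, only finitely many cones $\sigma_w(Z)$ can occur, so one constant serves for all of them. Q.E.D.

Thus the inequality in (6) need only be checked on subsystems of at most $\operatorname{rank}N$ contacts, and at most $\operatorname{rank}N$ contacts need carry force. For example, on a flat interface between two bodies the normal wrench is an affine function of position. The solution of Corollary 1 therefore loads at most three points of each such interface.

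Sparse normal forces are familiar in models where the tangential law does not involve them; see Drumwright [4] for the viscous and no-slip models. Under Coulomb's law, redistributing the normal forces of a solution changes its friction forces. Carathéodory's theorem, applied to a given solution, then yields only the bound $\operatorname{rank}H$.

The second criterion uses rules that need not be exact. Let $Z_1\equiv\{z\in Z:\|z\|=1\}$.

**Corollary 2** *Let $P\neq\emptyset$, and let $\eta:Z_1\to R^m$ be continuous with $\eta(z)^\top z>0$. Suppose that for each $z\in Z_1$ some contact $i\in I(z)$ satisfies*

$$\eta(z)^\top(N_i+T_id)>0\quad\text{for all }d\in D_i. \tag{16}$$

*Then $\mathcal J(\sigma(Z))=\{0\}$ for some sharing rule $\sigma$, and the all-rolling problem is solvable for all $\beta_t$ and $f$.*

**Proof.** The set $\{z\in Z:i\notin I(z)\}$ is closed. Indeed, it is the union of the closed sets $\{z\in Z:Y\subseteq X(z)\}$, where $Y$ runs over the finitely many faces of $P$ on which $a_{in}$ is not identically zero. Consequently the sets

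$$O_i\equiv\{z\in Z_1:i\in I(z)\text{ and (16) holds}\}$$

form a relatively open cover of $Z_1$. Choose continuous functions $\sigma_i\ge0$ on $Z_1$ that are positive exactly on $O_i$, and extend them homogeneously to $Z$. Property (a) of a sharing rule is clear.

If $z\in Z_1$, $c\in\mathcal F$, and $c_n=\sigma(z)$, then (16) gives $\eta(z)^\top Hc>0$. Taking $c_t=0$ shows that $\eta(z)$ has a positive inner product with both $z$ and $N\sigma(z)$, which proves (b). The same inequality shows that $\mathcal J(\sigma(Z))=\{0\}$. Now apply Theorem 1. Q.E.D.

### Necessary and sufficient conditions

From here on we assume Coulomb's law. Fix $M$, $N$, $\beta_n$, and $\mu=(\mu_1,\dots,\mu_k)$, with $P\ne\emptyset$. For $z\in Z$ define

$$\gamma(z)\equiv\min\{\mu^\top p:p\in\Lambda(z)\}=\mu^\top\sigma_\mu(z).$$

By Lemma 1, $\gamma$ is continuous and positively homogeneous.

Let $E\subset R^m$ be a nonempty compact convex set with $E=-E$. We say that $T$ is *bounded by $E$* if $T_id\in E$ for all $i$ and all $\|d\|\le1$. In that case convexity gives

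$$Tc_t\in(\mu^\top c_n)E\quad\text{for all }c\in\mathcal F. \tag{17}$$

Put

$$\kappa\equiv\max\{\gamma(z):z\in E\cap Z\}.$$

This number has a familiar interpretation, which the proofs do not use. If $E$ is the unit ball of a norm, then by duality $\kappa$ is the best constant in Hoffman's error bound [6],

$$\operatorname{dist}(x,P)\le\kappa\,\max_i\frac{\max(0,-a_{in}(x))}{\mu_i},$$

with distance measured in the dual norm.

The following lemma will be used to construct problems without solutions.

**Lemma 3** *Let $z\in Z$, $\hat x\in X(z)$, and $s\ge0$. Suppose that $x\in P$ and $p\ge0$ satisfy $p^\top a_n(x)=0$ and $M(x-\hat x)=Np-sz$. Then $\mu^\top p\ge s\gamma(z)$.*

**Proof.** We have

$$(x-\hat x)^\top M(x-\hat x)=-p^\top a_n(\hat x)-s\,z^\top(x-\hat x)\le0.$$

Hence $x=\hat x$ and $Np=sz$. By (7), $p\in\Lambda(sz)$, so $\mu^\top p\ge\gamma(sz)$. Q.E.D.

**Theorem 2** *Let $P\neq\emptyset$. The all-rolling problem with Coulomb's law is solvable for every matrix $T$ bounded by $E$, every $\beta_t$, and every $f$ if and only if $\kappa<1$. In that case, each of these problems has a solution whose loaded contacts form a basic set.*

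**Proof.** Let $\kappa<1$, and suppose that $\mathcal J(\sigma_\mu(Z))$ contains some $c\ne0$. Then $c_n\ne0$, and $z\equiv Nc_n$ satisfies $\gamma(z)=\mu^\top c_n>0$. Since $z=-Tc_t$, (17) gives $z/\gamma(z)\in E\cap Z$. The value of $\gamma$ at this point is $1$, a contradiction. Thus $\mathcal J(\sigma_\mu(Z))=\{0\}$, and Theorem 1 applies with $p^0=0$.

Conversely, let $\kappa\ge1$. By scaling, there is $z\in E\cap Z$ with $\gamma(z)=1$. Choose $\hat x\in X(z)$ and set

$$T_i=[\,z\ \ 0\,],\qquad\beta_{it}=(1-z^\top\hat x,\ 0)\quad\text{for all }i,\qquad f=M\hat x-z.$$

For every $x\in P$ we have $a_{it}(x)=(1+z^\top(x-\hat x),\,0)$, whose first entry is at least $1$. Any solution therefore has $c_{it}=(-\mu_ic_{in},0)$, and (1) becomes

$$M(x-\hat x)=Nc_n-sz,\qquad s\equiv1+\mu^\top c_n.$$

Lemma 3 gives $\mu^\top c_n\ge1+\mu^\top c_n$. Hence there is no solution. Q.E.D.

In Theorem 2 the matrix $T$ varies. When the nonpenetration constraints determine the acceleration, as they do for a fixtured part, the hypothesis of Theorem 1 is sharp for each fixed $T$ in the following sense.

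**Theorem 3** *Let $P$ consist of a single point, and fix $T$. The all-rolling problem with Coulomb's law is solvable for all $\beta_t$ and $f$ if and only if some sharing rule satisfies (15) for all $\beta_t$.*

**Proof.** Sufficiency follows from Theorem 1. For necessity, write $P=\{\hat x\}$. For every $z\in Z$, the set $I(z)$ equals $I_0\equiv\{i:a_{in}(\hat x)=0\}$. It is enough to verify the hypothesis of Corollary 2 with $\eta(z)=z$.

Suppose it fails at some $z\in Z_1$. A linear function attains its minimum over a disk on the boundary. Hence for each $i\in I_0$ there is a vector $d_i$ with $\|d_i\|=\mu_i$ and $z^\top(N_i+T_id_i)\le0$. Choose $\beta_t$ so that $a_{it}(\hat x)=-d_i$ for $i\in I_0$, and let $f=M\hat x-z$.

Any solution has $x=\hat x$, so $Hc=z$ by (1). On the other hand, (2) and (3) give $Hc=\sum_{i\in I_0}c_{in}(N_i+T_id_i)$. Thus $1=z^\top Hc\le0$. These data admit no solution, contrary to assumption. Q.E.D.

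### A block between two plates

The following example shows that the improvement over (6) is strict. A planar block of length $2\ell$ and height $2h$ touches two parallel plates at its four corners. The system starts at rest, and the lower and upper plates have horizontal accelerations $1$ and $-1$. The components of $x\in R^3$ are the horizontal, vertical, and angular accelerations of the block. The matrix $M$ is diagonal, $\beta_n=0$, and all friction coefficients equal $\mu_0$.

With $\xi=\pm\ell$ denoting the horizontal position of a corner, the data are as follows. The second column of each $T_i$ is zero.

| | $N_i$ | first column of $T_i$ | $\beta_{it}$ |
|---|---|---|---|
| lower corners | $(0,1,\xi)$ | $(1,0,h)$ | $(-1,0)$ |
| upper corners | $(0,-1,-\xi)$ | $(1,0,-h)$ | $(1,0)$ |

Condition (6) fails for every $\mu_0>0$. To see this, take $c_{in}=1-\varepsilon h\xi/\ell^2$ and $c_{it}=(\varepsilon,0)$ at the lower corners. Take $c_{in}=1+\varepsilon h\xi/\ell^2$ and $c_{it}=(-\varepsilon,0)$ at the upper corners. For small $\varepsilon>0$ this force lies in $\mathcal F\cap\ker H$, and $\beta^\top c=-4\varepsilon$. The condition of [1] and the rank assumption of [13] fail as well.

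Here $Z=\{z:z_1=0\}$ and $\gamma(z)=\mu_0\max(|z_2|,|z_3|/\ell)$. The matrix $T$ is bounded by $E=[-1,1]\times\{0\}\times[-h,h]$, for which $\kappa=\mu_0h/\ell$. By Theorem 2, the problem is solvable for every load if $\mu_0<\ell/h$.

This threshold is exact for the block itself. Let $\mu_0\ge\ell/h$ and $f=(0,0,1)$, and suppose there is a solution. Nonpenetration forces $x_2=x_3=0$, so the two plates exert the same total normal force $Q$. If $x_1>0$, the upper friction force is $-\mu_0Q$ and the lower one is at most $\mu_0Q$, which contradicts the horizontal equation of motion. The case $x_1<0$ is symmetric. Thus $x_1=0$, and the lower and upper friction forces are $\mu_0Q$ and $-\mu_0Q$. The moment equation then gives $0\ge1+2(\mu_0h-\ell)Q$, which is impossible.

## 5 The Rolling-Sliding Case

Proposition 1 allows sliding contacts, so Theorem 2 has a counterpart in which Coulomb's law is kept at every contact. Let $\Pi$ be the projection onto $Z$ in the norm $\|z\|_*\equiv(z^\top M^{-1}z)^{1/2}$. It is positively homogeneous, and $z=\Pi(e)$ if and only if

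$$z\in Z,\qquad N^\top M^{-1}(z-e)\ge0,\qquad z^\top M^{-1}(z-e)=0. \tag{18}$$

With $E$ and $\gamma$ as before, put $\kappa'\equiv\max\{\gamma(\Pi(e)):e\in E\}$. Clearly $\kappa'\ge\kappa$.

**Theorem 4** *Let $P\neq\emptyset$. The contact problem with Coulomb's law is solvable for every $T$ bounded by $E$, every partition $(\mathcal R,\mathcal S)$, and all sliding velocities, $\beta_t$, and $f$, if and only if $\kappa'<1$. In that case, each of these problems has a solution whose loaded contacts form a basic set.*

**Proof.** Let $\kappa'<1$, and suppose that $\mathcal J(\sigma_\mu(Z))$ contains some $c\neq0$. Put $z=Nc_n$ and $e=-Tc_t$. Then $\gamma(z)=\mu^\top c_n>0$, and $e/\gamma(z)\in E$ by (17). The conditions on $u_n$ in (10) give (18), so $z=\Pi(e)$. Hence $\gamma(\Pi(e/\gamma(z)))=1$, a contradiction. Proposition 1 therefore applies with $\sigma=\sigma_\mu$ and $p^0=0$.

Conversely, let $\kappa'\ge1$. Choose $e\in E$ such that $z\equiv\Pi(e)$ has $\gamma(z)=1$, and choose $x^0\in X(z)$. Let every contact slide, with $v_i=(1,0)$ and $T_i=[\,e\ \ 0\,]$, and let $f=Mx^0-e$. A solution would satisfy

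$$M(x-x^0)=Nc_n-se,\qquad s\equiv1+\mu^\top c_n.$$

By (18), the point $\hat x\equiv x^0+sM^{-1}(z-e)$ belongs to $X(z)$. Since $M(x-\hat x)=Nc_n-sz$, Lemma 3 gives $\mu^\top c_n\ge s$, which is false. Q.E.D.

One consequence is a small-friction theorem with no rank assumption or constraint qualification. Suppose $N\neq0$. Let $\rho$ be the minimum of $\|Np\|_*$ over all $p\ge0$ with $\sum_ip_i=1$ whose supports index linearly independent columns of $N$. These vectors form a finite union of compact sets that do not meet $\ker N$, so $\rho>0$. Let $\tau$ be the maximum of $\|T_id\|_*$ over all $i$ and all $\|d\|\le1$. Both numbers depend only on $M$ and $H$.

**Corollary 3** *Suppose that $\tau\max_i\mu_i<\rho$. For every load, drift, partition, and choice of sliding velocities, the contact problem with Coulomb's law has a solution if and only if $P\ne\emptyset$.*

**Proof.** Necessity is clear. Let $P\ne\emptyset$ and take $E=\{e:\|e\|_*\le\tau\}$. Since $\sigma_\mu(z)$ has basic support, $\gamma(z)\le(\max_i\mu_i)\|z\|_*/\rho$. Also $\|\Pi(e)\|_*\le\|e\|_*$. Hence $\kappa'<1$, and Theorem 4 applies. Q.E.D.

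### The least-squares model

For rolling-sliding problems that may have no solution, Pang and Trinkle proposed the following relaxation [11, problem (46)]:

$$\begin{array}{ll}
\text{minimize} & \displaystyle\sum_{i\in\mathcal S}\big\|\,\mu_ic_{in}v_i+\|v_i\|\,c_{it}\big\|^2\\[2mm]
\text{subject to} & (1),\ (2),\ (3),\quad c\in\mathcal F,\quad v_i^\top c_{it}\le0\ \ (i\in\mathcal S).
\end{array} \tag{19}$$

They proved that the pyramid version has an optimal solution whenever it is feasible, and left the question open for circular cones. For general matrix data the answer is negative.

**Proposition 2** *There is a feasible instance of (19), with two contacts and $A$ positive definite, that has no optimal solution.*

**Proof.** Let $e_1,\dots,e_6$ be the unit vectors of $R^6$. Take $M=I$, $\beta=0$, $f=-e_2$, and

$$N=[\,e_1\ \ e_2\,],\qquad T_1=[\,e_1+e_3\ \ \ e_2+e_5\,],\qquad T_2=[\,e_2+e_4\ \ \ e_1+e_6\,].$$

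Then $H$ is nonsingular, so $A$ is positive definite. Let both contacts slide, with $\mu_i=1$ and $v_i=(1,0)$. Write $c_{it}=(r_i-c_{in},\,s_i)$. The objective becomes $r_1^2+s_1^2+r_2^2+s_2^2$, and the constraints are (2) together with

$$a_{1n}=r_1+s_2,\qquad a_{2n}=r_2+s_1-1,\qquad r_i^2+s_i^2\le2r_ic_{in},\qquad r_i\le c_{in}.$$

Since $r_2+s_1\ge1$, the objective is at least $\frac12$. Equality would require $r_2=s_1=\frac12$ and $r_1=s_2=0$, which violates the cone constraint at the first contact. On the other hand, for $0<\varepsilon\le\frac12$ the point

$$r_1=\varepsilon,\quad s_2=-\varepsilon,\quad r_2=s_1=\tfrac12,\quad c_{1n}=1/\varepsilon,\quad c_{2n}=1$$

is feasible and has objective value $\frac12+2\varepsilon^2$. The infimum is therefore $\frac12$, and it is not attained. Q.E.D.

## 6 Concluding Remarks

When the nonpenetration constraints are feasible, the existence condition of [11] for the all-rolling problem need only be imposed on the forces allowed by one sharing rule. The resulting theorem contains the all-rolling results of [11] and the criterion of [1]. It adds control of the distribution and size of the forces, and it covers grasps for which those conditions fail at every positive friction coefficient. With sliding contacts, Corollary 3 removes the rank assumption from the existence part of the small-friction theorem of [13]. We have not treated uniqueness, or the singular matrices allowed in [3, 7].

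Our necessity results concern families of problems. All tangential data within a bound vary in Theorems 2 and 4, and the tangential drift varies in Theorem 3. We do not claim that (15) is necessary for the solvability of an individual problem. The existence proof is also nonconstructive, and it would be useful to have an algorithm that follows a prescribed sharing rule.
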